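# Where a geometry based Independent Component Analysis algorithm ends up: Auerbach bases, Hadamard traps and a logarithmic error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pitschel's algorithm for Independent Component Analysis (ICA) repeatedly replaces the data by their ranks and fits bounding hyperplanes to them. We ask which mixtures look unmixed to these hyperplanes, and which of them attract the iteration. For sources with density proportional to $\exp(-|s|^\alpha)$, $\alpha>1$, the mixtures that look unmixed are exactly the Auerbach bases of $\ell_q^d$, where $q=\alpha/(\alpha-1)$. For $\alpha<2$ the separating solution is unstable in every dimension, and Hadamard matrices attract. With two such sources, almost every initial matrix leads to the maximally mixed output. For $\alpha>2$ the separating solution attracts in every dimension, but the steady state error from $N$ samples is $(\log N)^{-1+1/\alpha+o(1)}$, although a single step from the exact solution has size at most $N^{-1+o(1)}$.**

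***Index Terms*—independent component analysis, ranks, convex hull, Auerbach basis, Hadamard matrix**

## I. Introduction

In linear ICA one observes $X_i=AS_i\in\mathbb R^d$, $i=1,\dots,N$, where $S_i$ has independent coordinates, and seeks to invert the unknown matrix $A$ up to order and scale. The algorithm of [1] removes the margins of the current output, fits an optimally bounding hyperplane in each coordinate direction, applies the matrix of normal vectors, and repeats. The report [2] states the bound $\mathcal O(N^{-2+2\beta})$, for any $\beta\in(0,1)$, on the squared error of one fit to unmixed input, with the removal of margins omitted. It reads this bound as a steady state error, on the assumption that the iteration separates non-Gaussian sources with high probability. That assumption is left open.

A bounding hyperplane depends on only a few extreme observations. This raises a question that seems not to have been considered: *which mixtures do the hyperplanes fail to detect, and can the iteration be drawn to them?* We answer it for generalized Gaussian sources of exponent $\alpha>1$.

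- The rate of [2] for a single fit holds exactly at the Auerbach bases of $\ell_q^d$ (Theorem III.4).
- For $\alpha>2$ the separating matrices attract. For $\alpha<2$ they are unstable and the Hadamard matrices attract (Theorem III.6).
- For $d=2$ we determine the basins of attraction up to a null set (Theorem III.7). For $\alpha<2$, the assumption of [2] fails from almost every starting point.
- Started at the exact solution, the iteration moves away from it. For $\alpha>2$ it retains an error of logarithmic size. For $\alpha<2$ and $d=2$, it mixes its input completely with probability at least $1/2-o(1)$ (Theorem III.9).

We know of no other analysis of this iteration; the geometric algorithms studied in [3] are different ones. The closest work concerns range contrasts for bounded sources, introduced by Pham [4] and shown to have no spurious optima in [5], [6]. Our Lyapunov function is this contrast, evaluated on the limit shape of the sample. Such limit shapes are due to Davis, Mulrow and Resnick [7], and Nolde [8] reads tail dependence exponents from them. The description of Auerbach bases as critical points of a determinant is classical; see [9], and [10] for $\ell_q^d$. A change of stability between sub- and super-Gaussian sources is familiar for gradient methods with a fixed nonlinearity [11]. The difficulty here is that the steps solve linear programs in the ranks of one reused sample, and different rows move at speeds that differ by powers of $N$.

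Section II fixes the algorithm and the model. Section III contains the results, and Section IV concludes. Three auxiliary proofs are in the appendix.

## II. Algorithm and source model

Fix $d\ge2$ and $\alpha>1$, and put $q=\alpha/(\alpha-1)$. The vectors $S_1,\dots,S_N$ are independent with law $\mu$, whose density is proportional to $\exp(-\|s\|_\alpha^\alpha)$. We take $A$ orthogonal, as it is after exact whitening. This includes the *standard setting* $A=I$ of [2]. A demixing matrix $W$ with unit Euclidean rows is then described by $G=WA$, whose rows $g_1,\dots,g_d$ are also unit vectors. The sources are separated when $G$ is a signed permutation matrix.

We use the iteration described in [2], made precise as follows. Let $R_{ik}$ be the rank of $g_k\cdot S_i$ among $g_k\cdot S_1,\dots,g_k\cdot S_N$, and set
$$U_{ik}=-1+2(R_{ik}-1)/(N-1).$$
For a direction $j$, write $\tilde U_i=(U_{ik})_{k\ne j}$. The *tilt* $p=p^{[j]}=(p_k)_{k\neq j}$, called $\tilde p$ in [2], is obtained from the linear program
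$$\text{minimize } c\quad\text{subject to}\quad U_{ij}+p\cdot\tilde U_i\le c\quad\text{for all } i. \tag{1}$$
The ranks are centred, so $c\ge0$ and an optimum exists. One step $G\mapsto G'$ replaces all rows simultaneously by
$$g_j+\sum_{k\ne j}p^{[j]}_k g_k,$$
normalized to unit length. The iterates $G_0,G_1,\dots$ all use the same sample. Ties between ranks or between optimal solutions may be resolved arbitrarily.

## III. Main results

Constants $c,C>0$ depend only on $d$ and $\alpha$, unless they are taken along a given sequence. "With high probability" means with probability tending to one as $N\to\infty$. We put
$$L=\log N,\qquad \lambda=(\log L)/L,\qquad x_i=S_i/L^{1/\alpha},$$
$$K=\{x:\|x\|_\alpha\le1\},\qquad \tau_k(x)=g_k\cdot x/\|g_k\|_q,\qquad \psi(t)=\min(1,t_+^\alpha).$$
By Hölder's inequality, $\tau_j$ has maximum $1$ on $K$. It is attained at a unique point $\xi_j$, the gradient of $\|\cdot\|_q$ at $g_j$. The coordinates of $\xi_j$ are proportional to $\operatorname{sign}(G_{jl})|G_{jl}|^{q-1}$.

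**Definition** $G$ is an *Auerbach matrix* if $g_k\cdot\xi_j=0$ for all $k\ne j$. Equivalently, the vectors $g_j/\|g_j\|_q$ form an Auerbach basis of $\ell_q^d$, that is, a normalized basis whose dual basis is also normalized.

An orthogonal matrix is Auerbach if, within each row, its nonzero entries have equal modulus. Examples are the signed permutation matrices, the rotations by $45^\circ$ in a coordinate plane, and the *Hadamard matrices*, by which we mean orthogonal matrices with all entries $\pm d^{-1/2}$.

When $j$ is fixed, we call $D_i=1-U_{ij}$ the *depth* of point $i$. The *top point* is the one of depth zero.

**Lemma III.1.** Every optimal tilt satisfies:

(a) $p\cdot\tilde U_i\le D_i$ for all $i$;

(b) $2\|p\|_1\ge\min\{D_i:b\cdot\tilde U_i\le0\}$ for every $b\in\mathbb R^{d-1}$;

(c) $p\cdot\tilde U_{\rm top}\le-\|\tilde U_{\rm top}\|_\infty/N$.

**Proof** With $\delta=1-c$, the constraints read $p\cdot\tilde U_i\le D_i-\delta$. Duality provides probability weights $\nu_i$, supported on the active constraints, with $\sum\nu_i\tilde U_i=0$. Hence $\delta=\sum\nu_iD_i\ge0$, which gives (a).

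The top point gives $\delta\le-p\cdot\tilde U_{\rm top}\le\|p\|_1$. Some active $i$ has $b\cdot\tilde U_i\le0$, and for it $D_i=\delta+p\cdot\tilde U_i\le2\|p\|_1$. This is (b).

Finally, $\nu_{\rm top}\|\tilde U_{\rm top}\|_\infty\le1-\nu_{\rm top}$, so $1-\nu_{\rm top}\ge\|\tilde U_{\rm top}\|_\infty/2$. All other depths exceed $2/N$. Thus $\delta\ge\|\tilde U_{\rm top}\|_\infty/N$, proving (c). □

The next lemma is a quantitative form of the convergence of the sample to its limit shape $K$. It is proved in Appendix A.

**Lemma III.2.** With high probability the following event $\Omega_N$ occurs.

(i) $\|x_i\|_\alpha^\alpha\le1+d\lambda$ for all $i$.

(ii) Every $x$ with $\|x\|_\alpha^\alpha\le1-C\lambda$ is within $C/L$ of some $x_i$.

(iii) Uniformly in $G$, $i$, $k$ and the choice of sign,
$$1\mp U_{ik}+1/N=N^{-\psi(\pm\tau_k(x_i))+\mathcal O(\lambda)}.$$

We will often argue along sequences $N\to\infty$, with one sample in $\Omega_N$ and one matrix for each $N$, and pass to subsequences freely. These arguments are deterministic. They therefore apply to matrices that depend on the sample, such as the iterates.

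For invertible $G$ define
$$\theta_j=\big(\|g_j\|_q\,\|G^{-1}e_j\|_\alpha\big)^{-\alpha},\qquad \theta_{jk}=\big(\max\{\tau_j(x):x\in K,\ \tau_k(x)=0\}\big)^\alpha .$$
These two numbers coincide when $d=2$.

**Lemma III.3.** Along a sequence of matrices converging to an invertible $G$, we have $\|p^{[j]}\|_1\le N^{-\theta_j+o(1)}$. If $g_k\cdot\xi_j\neq0$ for some $k\ne j$, then $\theta_{jk}<1$ and
$$\|p^{[j]}\|_1\ge N^{-\theta_{jk}-o(1)},\qquad U_{{\rm top},k}\to\operatorname{sign}(g_k\cdot\xi_j).$$

**Proof** The point $x^\circ=G^{-1}e_j/\|G^{-1}e_j\|_\alpha$ has $\tau_j(x^\circ)^\alpha=\theta_j$ and $\tau_k(x^\circ)=0$ for $k\ne j$. Let $\sigma$ be a sign vector. Arbitrarily near $x^\circ$ there are interior points of $K$ with $\sigma_k\tau_k>0$ for all $k\ne j$. By (ii) and (iii), for each $\eta>0$ there are sample points with $\tilde U_i\to\sigma$ and $D_i\le N^{-\theta_j+\eta}$. Lemma III.1(a), with $\sigma$ the sign vector of $p$, gives the upper bound.

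Now let $\iota=\operatorname{sign}(g_k\cdot\xi_j)\ne0$. Uniqueness of $\xi_j$ gives $\theta_{jk}<1$. By (iii), $\iota U_{ik}\le0$ implies $\iota\tau_k(x_i)\le o(1)$. The maximum of $\tau_j$ on $K\cap\{\iota\tau_k\le0\}$ is attained where $\tau_k=0$, as one sees by moving towards $\xi_j$. By (i) and (iii), all these sample points have $D_i\ge N^{-\theta_{jk}-o(1)}$, and Lemma III.1(b) gives the lower bound. The top point converges to $\xi_j$ by (i) and (ii), so (iii) gives the last claim. □

**Theorem III.4.** Let $G$ be fixed and invertible. If $G$ is an Auerbach matrix, then for every $\beta>0$, with high probability,
$$\max_j\|p^{[j]}\|_1\le N^{-1+\beta}.$$
Otherwise there is a $\beta>0$ for which the reverse inequality holds with high probability.

**Proof** If $G$ is Auerbach, then $x^\circ=\xi_j$ and $\theta_j=1$ for all $j$. If not, some $g_k\cdot\xi_j$ with $k\neq j$ is nonzero. Apply Lemma III.3. □

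To decide which of these matrices attract, we use the function
$$\Phi(G)=\sum_j\log\|g_j\|_q-\log|\det G|,$$
which is invariant under scaling of the rows. A matrix near an orthogonal matrix $G_*$ is the row normalization of $(I+E)G_*$ for a unique small $E$ with zero diagonal. The number $\varepsilon=\max|E_{jk}|$ is comparable to $\|G-G_*\|$. We consider three cases, each with two scales $s$ and $m$:

| Case | $G_*$ | $\alpha$ | $s$ | $m$ |
|---|---|---|---|---|
| A | signed permutation | $>2$ | $\varepsilon^{q-1}$ | $\varepsilon^q$ |
| B | signed permutation | $<2$ | $\varepsilon$ | $\varepsilon^\alpha$ |
| C | Hadamard | $<2$ | $\varepsilon$ | $\varepsilon^2$ |

In every case $\varepsilon\le s$ and $m\le s^\alpha\le s$.

**Proposition III.5.** In each case there are $\varepsilon_0,C_0,N_0>0$ such that, on $\Omega_N$ with $N\ge N_0$,
$$\varepsilon\le\varepsilon_0,\quad m\ge C_0\lambda\quad\Longrightarrow\quad\Phi(G')\le\Phi(G)-1/N.$$

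**Proof** Otherwise there is a sequence of counterexamples with $N\to\infty$, $\varepsilon\to0$, $m/\lambda\to\infty$ and $E/\varepsilon\to\bar E\ne0$. We magnify $K$ near $\xi_j$, translate the picture into ranks, deduce the direction of the tilt, and expand $\Phi$. In the first three steps $j$ is fixed, $k$ ranges over the other indices, and the $g$'s are the rows of $(I+E)G_*$.

*Step 1: magnification.* For $z=(z_k)_{k\neq j}$, let $x(z)$ be the point with $g_j\cdot x=1$ and $g_k\cdot x=sz_k$. Put
$$f_N(z)=\big(\|g_j\|_q^\alpha\,\|x(z)\|_\alpha^\alpha-1\big)/m.$$
This function is convex. Its minimum is zero and is attained where $x(z)$ is a multiple of $\xi_j$.

We have $x(z)=G_*^Tv$, where $v=(I+E)^{-1}(e_j+s\sum_kz_ke_k)$ satisfies
$$v_k=sz_k-E_{kj}+\mathcal O(\varepsilon s),\qquad v_j=1-\sum_kE_{jk}v_k .$$
In cases A and B, $\|x(z)\|_\alpha=\|v\|_\alpha$. In case C, the functions $l\mapsto (G_*)_{kl}/(G_*)_{jl}$ are centred and orthonormal for the uniform measure on $\{1,\dots,d\}$. So for $r>1$, $v_j=1+\mathcal O(\varepsilon^2)$ and $v_k=\mathcal O(\varepsilon)$, Taylor's formula gives
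$$\|G_*^Tv\|_r^r=d^{1-r/2}\Big(v_j^r+\tfrac{r(r-1)}2\sum_kv_k^2+\mathcal O(\varepsilon^3)\Big). \tag{2}$$
In all three cases it follows that, locally uniformly in $z$,
$$\|x(z)\|_\alpha^\alpha=\text{const}\cdot\Big(1+m\sum_kh_k(z_k)+o(m)\Big).$$
The strictly convex functions $h_k$, their minimizers $y_k$, and the numbers $a_k=h_k(0)-h_k(y_k)$ are as follows:

| Case | $h_k(t)$ | $y_k$ | $a_k$ |
|---|---|---|---|
| A | $\lvert t\rvert^\alpha-\alpha\bar E_{jk}t$ | $\operatorname{sign}(\bar E_{jk})\lvert\bar E_{jk}\rvert^{q-1}$ | $(\alpha-1)\lvert y_k\rvert^\alpha$ |
| B | $\lvert t-\bar E_{kj}\rvert^\alpha$ | $\bar E_{kj}$ | $\lvert y_k\rvert^\alpha$ |
| C | $\frac{\alpha(\alpha-1)}2(t-\bar E_{kj})^2-\alpha\bar E_{jk}(t-\bar E_{kj})$ | $\bar E_{kj}+(q-1)\bar E_{jk}$ | $\frac{\alpha(\alpha-1)}2y_k^2$ |

The limit $\sum_k h_k$ is coercive, so convexity implies convergence of the minima and the minimizers. Therefore, locally uniformly,
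$$f_N(z)\to f(z):=\sum_k\big(h_k(z_k)-h_k(y_k)\big),$$
and
$$g_k\cdot\xi_j/\|g_j\|_q=s\,(y_k+o(1)). \tag{3}$$
Since $\bar E\ne0$ and $q\ne2$, the vector $y=y^{[j]}$ is nonzero for at least one $j$.

*Step 2: ranks.* A sample point with $g_j\cdot x_i>0$ is a positive multiple of $x(z^i)$ for a unique $z^i$, and
$$\tau_j(x_i)^\alpha=\|x_i\|_\alpha^\alpha\big/\big(1+mf_N(z^i)\big).$$
As $\lambda=o(m)$, Lemma III.2 yields three facts.

(R1) For each fixed $z$ there are sample points with $z^i\to z$ and $D_i\le N^{-1+m(f(z)+o(1))}$. To see this, apply (ii) to the multiple $x$ of $x(z)$ with $\|x\|_\alpha^\alpha=1-C\lambda$, and then (iii).

(R2) If $R>0$ is fixed and $D_i\le N^{-1+mR}$, then $f_N(z^i)\le R+o(1)$ by (i) and (iii). By convexity the $z^i$ stay bounded, and their limit points satisfy $f(z)\le R$.

(R3) For points as in (R2) with $z^i\to z$, we have $\tau_k(x_i)=s(z_k+o(1))$, because $\tau_j(x_i)\to1$ and $\|g_j\|_q/\|g_k\|_q\to1$. So (iii) gives
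$$1\mp U_{ik}=\exp\big(-Ls^\alpha((\pm z_k)_+^\alpha+o(1))\big),\qquad Ls^\alpha\to\infty .$$
In particular, $U_{ik}\to\operatorname{sign}z_k$ if $z_k\neq0$. Also, $z_k+z_l>0$ implies that eventually $U_{ik}+U_{il}>0$.

*Step 3: direction of the tilt.* These facts and Lemma III.1 are preserved if $z_k$, $U_{ik}$ and $p_k$ change sign together. So assume $y_k\ge0$ for all $k$. Put $R_0=\frac12\sum_k a_k$.

The infimum of $f$ on the open orthant with sign vector $\sigma$ is $\sum_{\sigma_k=-1}a_k=R_0-\frac12a\cdot\sigma$. By (R1) and (R3), for each $\eta>0$ there are sample points with
$$\tilde U_i\to\sigma,\qquad D_i\le N^{-1+m(R_0-a\cdot\sigma/2+\eta)}. \tag{4}$$
If $y=0$, Lemma III.1(a) and (4) give $\|p\|_1\le N^{-1+o(m)}$.

Suppose $y\ne0$, and let $0<R<R_0$. If $f(z)\le R$, the indices with $z_k\le0$ have total weight $\sum a_k\le R$. By (R2) and (R3), every point of depth at most $N^{-1+mR}$ therefore has
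$$a\cdot\tilde U_i\ge2R_0-2R-o(1)>0.$$
Lemma III.1(b) now gives, eventually,
$$2\|p\|_1\ge N^{-1+mR}. \tag{5}$$

Call $y$ *exceptional* if it has exactly two nonzero entries $y_k,y_l$ and these are equal. Then $a_k=a_l=R_0$, so $f(z)\le R_0$ implies $z_k,z_l\ge0$ and $z_k+z_l>0$. By compactness, $z_k+z_l>0$ persists on $\{f\le R\}$ for some $R>R_0$. By (R2), (R3) and Lemma III.1(b) with $b=e_k+e_l$, the bound (5) holds for this larger $R$.

Pass to a subsequence on which $-p/\|p\|_1\to w$. Compare (4) with (5), using $N^m\to\infty$ and Lemma III.1(a). We obtain $w\cdot\sigma\ge0$ whenever $a\cdot\sigma>0$. For exceptional $y$ we obtain it also when $a\cdot\sigma=0$. Proposition B.1 in the appendix shows that these inequalities force $w\cdot y>0$. Thus $p\cdot y\le-c\|p\|_1$ along the sequence.

*Step 4: change of $\Phi$.* Let $\rho=\max_j\|p^{[j]}\|_1$. By Step 3, this maximum is eventually attained by a row with $y^{[j]}\ne0$, and $\rho\ge N^{-1+cm}$. Lemma III.3 gives $\rho\le N^{-1/2}$.

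The matrix applied in the step has unit diagonal, so its log-determinant is $\mathcal O(\rho^2)$. Away from the origin, the gradient of $\|\cdot\|_q$ is Hölder continuous with exponent $\min(q-1,1)$. The rows of $(I+E)G_*$ have lengths $1+o(1)$. Hence (3) and $s\ge\lambda$ give
$$\Phi(G')-\Phi(G)=s\sum_jp^{[j]}\cdot y^{[j]}+o(s\rho)+\mathcal O(\rho^{\min(q,2)})\le-cs\rho.$$
Finally, $Ns\rho\ge\lambda L^{cm/\lambda}\to\infty$. This contradicts the choice of the sequence. □

**Theorem III.6.** Let $d\ge2$.

(a) If $\alpha>2$, every signed permutation matrix $G_*$ has a fixed neighbourhood $\mathcal U$ such that, with high probability,
$$\|G_t-G_*\|\le C\lambda^{1/q}\quad\text{for all } G_0\in\mathcal U \text{ and all } t\ge N.$$

(b) If $\alpha<2$, the same holds for every Hadamard matrix $G_*$, with the bound $C\lambda^{1/2}$.

(c) If $\alpha<2$, there is a neighbourhood $\mathcal U$ of $I$ such that, for each fixed orthogonal $G_0\in\mathcal U\setminus\{I\}$, the iteration leaves $\mathcal U$ with high probability.

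**Proof** We work on $\Omega_N$ with $N$ large. By Lemma III.3, after decreasing $\varepsilon_0$, all tilts on $\{\varepsilon\le\varepsilon_0\}$ have norm at most $N^{-1/2}$. Put $\Psi=\Phi-\Phi(G_*)$.

In case A we have $q<2$ and $\log\det(I+E)=\mathcal O(\varepsilon^2)$, so
$$\Psi=\tfrac1q\sum_{j,k}|E_{jk}|^q+o(\varepsilon^q).$$
In case C we have $q>2$, and (2) with $r=q$ gives
$$\Psi=\tfrac{q-1}2\sum_{j,k}E_{jk}^2+\tfrac12\sum_{j,k}E_{jk}E_{kj}+\mathcal O(\varepsilon^3).$$
In both cases $cm\le\Psi\le Cm$ if $\varepsilon_0$ is small.

Choose $\eta\in(0,1)$ below the minimum of $\Psi$ on $\{\varepsilon_0/2\le\varepsilon\le\varepsilon_0\}$, and let $\mathcal U=\{\varepsilon<\varepsilon_0/2,\ \Psi<\eta\}$. A step from $\mathcal U$ either lowers $\Psi$ by at least $1/N$, or starts with $m<C_0\lambda$ and ends with $\Psi\le C_1\lambda$ for a constant $C_1$. So $\mathcal U$ and $\mathcal U\cap\{\Psi\le C_1\lambda\}$ are invariant, and the latter set is reached within $N$ steps. This proves (a) and (b).

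For (c), take $\mathcal U=\{\varepsilon<\varepsilon_0\}$ in case B. Since $q>2$, a Euclidean unit vector off the coordinate axes has $q$-norm below one. Thus $\Phi(G_0)<0=\Phi(I)$. On $\mathcal U\cap\{\Phi\le\Phi(G_0)\}$, the scale $m$ is bounded away from zero. So $\Phi$ drops by at least $1/N$ at every step until the iteration leaves $\mathcal U$. It must leave, because $\Phi$ is bounded there. □

For two sources the picture is global. Write $g_j=(\cos\phi_j,\sin\phi_j)$, and put
$$\Gamma=\tfrac\pi2\mathbb Z\quad(\alpha>2),\qquad\Gamma=\tfrac\pi4+\tfrac\pi2\mathbb Z\quad(\alpha<2).$$
For $\gamma\in\Gamma^2$ with $\gamma_2-\gamma_1\equiv\pi/2\pmod\pi$, let $G_\gamma$ be the matrix with row angles $\gamma_1,\gamma_2$. It is a signed permutation matrix if $\alpha>2$ and a Hadamard matrix if $\alpha<2$. The squares
$$\Delta_\gamma=\{|\phi_1-\gamma_1|+|\phi_2-\gamma_2|<\pi/2\}$$
tile the $(\phi_1,\phi_2)$-plane up to a null set.

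**Theorem III.7.** Let $d=2$ and $\alpha\ne2$, and let $\mathcal K\subset\Delta_\gamma$ be compact. With high probability, for all $G_0\in\mathcal K$,
$$\limsup_{t\to\infty}\|G_t-G_\gamma\|\le C\lambda^{1/\min(q,2)}.$$
In particular, for $\alpha<2$ almost every initial matrix leads, up to a vanishing error, to the sum and the difference of the two sources.

**Proof** Let $\omega_j=\phi_j-\gamma_j$. We show that the row farther from its target moves faster, and that it moves towards its target.

*Speed.* Put $r(g)=\|g\|_\alpha/\|g\|_q$. On the unit circle, the $u$-norm strictly decreases from an axis to a diagonal if $u>2$, and strictly increases if $u<2$. So $r$ is a strictly decreasing function of the angular distance to $\Gamma$. Since $\|G^{-1}e_1\|_\alpha=\|g_2\|_\alpha/|\det G|$, and likewise with the indices exchanged,
$$(\theta_1/\theta_2)^{1/\alpha}=r(g_1)/r(g_2).$$
In $\Delta_\gamma$, the inequality $|\omega_1|>|\omega_2|$ implies $\min(|\omega_1|,\pi/2-|\omega_1|)>|\omega_2|$. Hence it implies $\theta_1<\theta_2$.

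*Direction.* Suppose $\omega_1\ge|\omega_2|$ and $\omega_1>0$; the other cases are symmetric. Let $\gamma_1+b$ be the angle of $\xi_1$. Raising coordinates to the power $q-1$ moves a direction towards the nearest diagonal if $\alpha>2$, and towards the nearest axis if $\alpha<2$. In both cases $b$ lies between $\omega_1$ and $\pi/4$, and $b\ne\omega_1$ unless $\omega_1=\pi/4$. As $|\omega_2|<\pi/4$, it follows that $0<b-\omega_2<\pi$.

Write $\gamma_2-\gamma_1\equiv\iota\pi/2\pmod{2\pi}$ with $\iota=\pm1$. Then $g_2\cdot\xi_1$ is a positive multiple of $\iota\sin(b-\omega_2)$, so it has sign $\iota$. Consider any sequence of matrices converging to this one. By Lemmas III.3 and III.1(c), $p^{[1]}$ has sign $-\iota$ and modulus $N^{-\theta_1+o(1)}$, with $\theta_1<1$. The change of $\omega_1$ is
$$\iota\, p^{[1]}\big(\cos(\omega_2-\omega_1)+o(1)\big)\le-c\,|p^{[1]}|.$$

*Conclusion.* Let $V=\sum_j(\omega_j^2+\eta^2)^{1/2}$. Choose $\eta>0$ and $V_0<\pi/2$ with $\mathcal K\subset\{V\le V_0\}$, which is a compact subset of $\Delta_\gamma$. Along any sequence converging to a point $\omega\ne0$ of this set, the two preceding parts show that one step eventually lowers $V$ by more than $1/N$. By compactness, for large $N$ this holds throughout $\{V\le V_0\}\setminus\mathcal U$, where $\mathcal U$ is the neighbourhood of $G_\gamma$ from Theorem III.6. So the iteration enters $\mathcal U$, and that theorem applies. □

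We now return to the standard setting of [2], with unmixed input. We need the following stability property of the largest observations, proved in Appendix C. Let $i^*$ be the index that maximizes $S_{i1}$.

**Lemma III.8.** Let $\varepsilon_N=o(L^{-1/q})$ and $\mathcal G_N=\{(1,e):e\in\mathbb R^{d-1},\ \|e\|_\infty\le\varepsilon_N\}$.

(a) With high probability, $i^*$ is the unique maximizer of $g\cdot S_i$ for every $g\in\mathcal G_N$.

(b) For each $\eta>0$ there is an $M$ such that, for large $N$, the following has probability at least $1-\eta$. For every sign vector $\sigma$, some point with $\sigma_kS_{ik}\ge1$ for all $k\ge2$ gives one of the $M$ largest values of $g\cdot S_i$, for every $g\in\mathcal G_N$.

**Theorem III.9.** Let $G_0=I$.

(a) Let $\alpha>2$ and $d\ge2$. For every positive sequence $\delta_N\to0$, with high probability,
$$\frac{\delta_N}{(\log N)^{1-1/\alpha}}\ \le\ \limsup_{t\to\infty}\|G_t-I\|\ \le\ C\Big(\frac{\log\log N}{\log N}\Big)^{1-1/\alpha}.$$

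(b) Let $\alpha<2$ and $d=2$. With probability at least $1/2-o(1)$, there is a Hadamard matrix $G_*$ with $\limsup_t\|G_t-G_*\|\le C\lambda^{1/2}$.

**Proof** By the Vapnik–Chervonenkis inequality [12], the probability that the empirical measure and $\mu$ differ by more than $\eta$ on some half-space is at most $CN^Ce^{-cN\eta^2}$. So with high probability, uniformly in $G,i,k$,
$$U_{ik}=2\mu\{u:g_k\cdot u\le g_k\cdot S_i\}-1+\mathcal O(N^{-1/3}). \tag{6}$$
We assume (6) and $\Omega_N$.

(a) The upper bound is Theorem III.6(a). For the lower bound put $\varepsilon_N=2\delta_NL^{-1/q}$. It suffices to show that, with high probability, no orbit stays in $\{\varepsilon\le\varepsilon_N\}$ forever.

In this set, $g_k\cdot S_i-S_{ik}=\mathcal O(\varepsilon_NL^{1/\alpha})=o(1)$, since $\alpha>q$. By (6), $U_{ik}=2F(S_{ik})-1+o(1)$ uniformly, where $F$ is the distribution function of a source. The vector $u^*=(2F(S_{i^*k})-1)_{k\ge2}$ is uniform on $[-1,1]^{d-1}$. Fix $\eta>0$. With probability at least $1-2\eta-o(1)$, we have $\|u^*\|_\infty\ge\eta$ and both conclusions of Lemma III.8.

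Let $p=p^{[1]}$. Lemma III.1(a), applied to the point of Lemma III.8(b) whose signs are those of $p$, gives $\|p\|_1\le CM/N$. The top point is $i^*$, so Lemma III.1(c) gives $p\cdot u^*\le-(\eta-o(1))/N$.

One step changes the vector $(E_{1k})_{k\ge2}$ by $p+\mathcal O(\varepsilon_N\|p\|_1)$. Its inner product with $u^*$ therefore drops by at least $\eta/(2N)$ at every step, and the orbit must leave the set. Since $\eta$ was arbitrary, the lower bound follows.

(b) Let $i^{**}$ maximize $S_{i2}$, and consider the event
$$S_{i^*2}\ge1/L,\qquad S_{i^{**}1}\le-1/L. \tag{7}$$
Given $i^*\ne i^{**}$, these two variables are independent, and each is a uniformly chosen non-maximal observation of one source. So (7) has probability $1/4+o(1)$. Exchanging the two coordinates gives a disjoint event of the same probability. It thus suffices to prove the conclusion on (7), up to an event of vanishing probability.

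Write the rows of $G$, up to scale, as $(1,-a)$ and $(b,1)$. Suppose $0\le a,b\le\varepsilon_0$, with $\varepsilon_0$ small. We claim that if $a\le b+1/L$, then the top point $i$ of the first row satisfies
$$bS_{i1}+S_{i2}\ge1/L. \tag{8}$$
Fix $\zeta$ with $1/q<\zeta<1/\alpha$. If $a\le L^{-\zeta}$, then $i=i^*$ by Lemma III.8(a), and (8) follows from (7).

Now let $a>L^{-\zeta}$. By Lemma III.2(ii), $x_{i1}-ax_{i2}\ge1-C\lambda$, so $x_{i1}\ge1/2$. Lemma III.2(i) and the inequality $t^\alpha\ge1+\alpha(t-1)$ then give $|x_{i2}|^\alpha\le\alpha a|x_{i2}|+C\lambda$. As $q>2$ and $\zeta<1/\alpha$,
$$|x_{i2}|\le C(a^{q-1}+\lambda^{1/\alpha})\le a/8 .$$
Since $b\ge a/2$, we get $bx_{i1}+x_{i2}\ge a/8$, which proves (8).

By (6), (8) and the symmetry of $\mu$, the top point has $U_{i2}\ge c/L-\mathcal O(N^{-1/3})>0$. Lemma III.1(c) gives $p^{[1]}\le-1/N$, so $a$ increases by at least $c/N$. In the same way, $b$ increases by at least $c/N$ whenever $b\le a+1/L$.

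All steps have size $\mathcal O(N^{-1/2})=o(1/L)$. Hence $\min(a,b)$ increases by at least $c/N$ at every step, and the iteration reaches the compact set
$$\{a,b\ge0,\ \varepsilon_0/2\le\max(a,b)\le\varepsilon_0\}.$$
There $\phi_1=-\arctan a$ and $\phi_2=\pi/2-\arctan b$, so this set lies in $\Delta_{(-\pi/4,\pi/4)}$. Theorem III.7 completes the proof. □

## IV. Conclusion

For generalized Gaussian sources, the small tilt found in [2] survives the removal of the margins. It does not certify independence, since it occurs at every Auerbach matrix. Nor does it measure the steady state error, since the small steps accumulate. For $\alpha>2$ that error decays only as a power of $\log N$, which we have determined up to a power of $\log\log N$. For $1<\alpha<2$, convergence to separation fails on an open set of initial matrices in every dimension that has a Hadamard matrix, and almost everywhere when $d=2$.

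For $d\ge3$ our results on the iteration are local, and the stability of the other Auerbach matrices remains to be determined. We have not treated $\alpha\le1$. We expect, but have not proved, that the probability in Theorem III.9(b) tends to one.

## Appendix

### A. Proof of Lemma III.2

The variable $\|S_i\|_\alpha^\alpha$ has a gamma law of shape $d/\alpha$. It exceeds $L+d\log L$ with probability $\mathcal O(1/(NL))$. This gives (i).

Cover $2K$ by $\mathcal O(L^d)$ grid cubes $Q$ of side $1/L$. The density of $x_i$ is a constant times $L^{d/\alpha}N^{-\|x\|_\alpha^\alpha}$, and $N^\lambda=L$. So the number $n_Q$ of sample points in $Q$ has mean
$$\mathrm E\,n_Q=N^{1-\|x\|_\alpha^\alpha+\mathcal O(\lambda)}\qquad\text{for every }x\in Q.$$
By Bernstein's inequality and a union bound, with probability $1-\mathcal O(L^de^{-cL^2})$ all cubes satisfy
$$\tfrac12\mathrm E\,n_Q-L^2\le n_Q\le2\,\mathrm E\,n_Q+L^2 .$$
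If $\|x\|_\alpha^\alpha\le1-C\lambda$ with $C$ large, the cube containing $x$ has $\mathrm E\,n_Q\ge4L^2$, and therefore $n_Q\ge\frac14\mathrm E\,n_Q>0$. This proves (ii).

For (iii) we treat the upper sign; the other is symmetric. Let $t=\tau_k(x_i)$. Then
$$\#\{l:\tau_k(x_l)>t\}\le\tfrac{N-1}2(1-U_{ik})\le\#\{l:\tau_k(x_l)\ge t\}.$$
By Hölder's inequality, a cube meeting $\{\tau_k\ge t\}$ contains a point of $\alpha$-norm at least $t_+$. Summing over the cubes bounds the right side by $L^CN^{1-\psi(t)}$.

If $\psi(t)\le1-C\lambda$ with $C$ large, the cube containing $(t_++(d+1)/L)\,\xi_k$ lies in $\{\tau_k>t\}$ and holds at least $L^{-C'}N^{1-\psi(t)}$ points. Otherwise the term $1/N$ supplies the lower bound in (iii). □

### B. An inequality for sign vectors

**Proposition B.1.** Let $y,w\in\mathbb R^n$ be nonzero, with all $y_k\ge0$. Let $a_k=h(y_k)$, where $h$ is strictly increasing and $h(0)=0$. Suppose $w\cdot\sigma\ge0$ for every $\sigma\in\{\pm1\}^n$ with $a\cdot\sigma>0$. If $y$ has exactly two nonzero entries and these are equal, suppose this also when $a\cdot\sigma=0$. Then $w\cdot y>0$.

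**Proof** For an index set $B$, write $a(B)$ and $w(B)$ for the sums over $B$. Call $B$ *heavy* if $a(B)>0$ and $a(B)>a_k$ for every $k\notin B$.

Let $B$ be heavy. Choosing each sign against the current partial sum, we find signs $\chi_k$, $k\notin B$, with
$$\Big|\sum_{k\notin B}a_k\chi_k\Big|\le\max_{k\notin B}a_k<a(B).$$
Consider the two sign vectors equal to $1$ on $B$ and to $\pm\chi$ elsewhere. Both have $a\cdot\sigma>0$. Averaging their inequalities gives $w(B)\ge0$.

The level sets $B_t=\{k:y_k\ge t\}$, $0<t\le\max_k y_k$, are heavy. Hence
$$w\cdot y=\int_0^{\max_k y_k}w(B_t)\,\mathrm dt\ge0 .$$
Assume equality. Let $T$ be the set where $y_k$ is maximal, and let $Z$ be the support of $y$. Each equals $B_t$ on an interval of positive length, so $w(T)=w(Z)=0$.

Take $\sigma_k=1$ on $Z$, and $\sigma_k$ opposite in sign to $w_k$ elsewhere. The resulting inequality shows that $w$ vanishes outside $Z$. For $k\in Z\setminus T$, the set $T\cup\{k\}$ is heavy, so $w_k\ge0$. These entries sum to zero, so $w$ vanishes outside $T$.

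If $|T|=1$, then $w=0$. If $|T|\ge2$, let $k\in T$, and let $\sigma$ have its only negative entry at $k$. Then $a\cdot\sigma\ge0$, with equality only if $Z=T$ has two elements. The hypothesis applies in either case and gives $-2w_k=w\cdot\sigma\ge0$. Since $w(T)=0$, again $w=0$. This contradicts $w\neq0$. □

### C. Proof of Lemma III.8

Let $\Lambda=-\log(1-F)$. This function is convex, because the source density is log-concave, and $\Lambda'(t)\sim\alpha t^{\alpha-1}$ as $t\to\infty$. Put
$$T_i=\Lambda(S_{i1}),\qquad B_i=\sum_{k\ge2}|S_{ik}|.$$
The $T_i$ are independent standard exponential variables, independent of the other sources. The $B_i$ have all exponential moments.

On $\Omega_N$ we have $S_{i1}\le2L^{1/\alpha}$ for all $i$, and on this range $\Lambda$ is increasing and $CL^{1/q}$-Lipschitz. Set $\kappa=C\varepsilon_NL^{1/q}$, so that $\kappa\to0$. For $g\in\mathcal G_N$,
$$g\cdot S_l\ge g\cdot S_i\quad\Longrightarrow\quad T_l+\kappa B_l\ge T_i-\kappa B_i. \tag{9}$$

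(a) The $N$ events $\{T_i-\kappa B_i>T_l+\kappa B_l\text{ for all }l\ne i\}$ are disjoint. On the $i$-th one, (9) makes $i$ the unique maximizer for all $g\in\mathcal G_N$, and in particular $i=i^*$.

Put $b=\mathrm Ee^{\kappa B_1}$. Then $P(e^{-T_l-\kappa B_l}\le u)\le bu$ for $u>0$. The total probability of these events is therefore
$$N\,\mathrm Ee^{-\kappa B_1}\,\mathrm E\min_{l\ge2}e^{-T_l-\kappa B_l}\ \ge\ N\,\mathrm Ee^{-\kappa B_1}\int_0^{1/b}(1-bu)^{N-1}\,\mathrm du=\frac{\mathrm Ee^{-\kappa B_1}}{\mathrm Ee^{\kappa B_1}},$$
which tends to one.

(b) Fix $u>0$ and a sign vector $\sigma$. For large $N$, with probability at least $1-\exp(-ce^u)$, some $i$ has $T_i\ge L-u$ and $1\le\sigma_kS_{ik}\le2$ for all $k\ge2$. By (9), any $l$ ranked at least as high as $i$, for any $g\in\mathcal G_N$, satisfies $T_l+\kappa B_l\ge L-u-1$. The expected number of such $l$ is at most $be^{u+1}$. Choose $u$ large, take a union bound over $\sigma$, and then choose $M$ by Markov's inequality. □
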